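\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{ques}[thm]{Question}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{exam}[thm]{Example}
\newtheorem{remark}[thm]{Remark}
\newcommand{\N}{\mathcal N}
\newcommand{\In}{\mathrm{In}}
\newcommand{\tr}{\mathrm{tr}}

\title{Making a Strongly Reachable Network Stable:\\ Covers with Bounded Loss}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A network is stable if each sink is joined to the sources by exactly one system of disjoint paths. We show that every extra strongly reachable $k$-pair network has a stable $n$-fold cover that loses at most $k^7/2$ of the $n$ copies of each source, however large $n$ is. For a minimal network, the loss can be zero only if the network is already stable. For covers made of matchings, the worst-case loss for large $n$ is at least $k^{1/2-o(1)}$. For networks with one layer of relays and matchings given by translations of an abelian group, it is $k^{1-o(1)}$.
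\end{abstract}

\section{Introduction}

An {\em $(h,k)$-network} $\N=(V,A,S,T)$ is a finite directed acyclic graph $(V,A)$ without parallel arcs, with sources $S=\{s_1,\dots,s_h\}$ of in-degree zero and sinks $T=\{t_1,\dots,t_k\}$ of out-degree zero. The other vertices are {\em relays}, and $\N$ is a {\em $k$-pair network} if $h=k$. A {\em linkage} to a sink $t$ is a set of $h$ directed paths, one from each source to $t$, no two of which share a vertex other than $t$. In the terminology of Cai and Han~\cite{CH20}, $\N$ is {\em extra strongly reachable} if every sink has a linkage, and {\em stable} if every sink has exactly one. {\em Strongly reachable} networks, in which the paths need only be arc-disjoint, reduce to this setting (Remark~\ref{rem-arc}). An extra strongly reachable network is {\em minimal} if it has no isolated vertex and the deletion of any arc leaves some sink without a linkage.

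Stable networks were introduced in~\cite{CH20} as a tractable case of the Langberg-M\'edard conjecture~\cite{LM09}, and the conjecture was proved there for stable $3$-pair networks. It was later proved for all $3$-pair networks~\cite{CH22}, and recently in general~\cite{CHYZ26,LLL26}. Stability also has a meaning for coding. In a stable network every sink can recover all the messages by back-substitution alone, whichever Latin squares the relays use to combine their inputs (Section~\ref{sec-peel}).

A minimal network with two sinks is stable, a fact that underlies~\cite{LSB06,Han09}. With three sinks this fails, so stability cannot always be reached by deleting arcs. In coding, however, a network is used many times. This suggests the following question, which does not seem to have been considered.

\begin{ques}
If each vertex of an extra strongly reachable network may send $n$ symbols, can the network carry a stable one with $n$ copies of each source? If not, how many copies must be given up?
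\end{ques}

We call the network carried an {\em $n$-fold cover}, and the number of copies given up per source its {\em loss}. A cover may have an arbitrary circuit inside each vertex. A {\em lift} is a cover in which each arc is simply replaced by a matching. Our answer has three parts.
\begin{description}
\item[$1)$] The loss is bounded independently of $n$ and of the size of the network. A $k$-pair network has stable lifts with loss at most $k^7/2$, and at most $k-2$ if it has one layer of relays. Thus stability costs no rate in the limit.
\item[$2)$] For an unstable minimal network the limit is never attained: every stable cover has positive loss, for every $n$.
\item[$3)$] The worst-case loss grows with $k$, even with one layer of relays. For large $n$ it is $\Omega(\sqrt{\log k})$ for covers, at least $k^{1/2-o(1)}$ for lifts, and at least $k^{1-o(1)}$ for lifts defined by abelian groups. The last exponent is sharp for one layer.
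\end{description}

The closest earlier work concerns codes of low complexity. Lifts correspond to the permute-and-add codes of Jaggi, Cassuto and Effros~\cite{JCE06}, which approach the multicast capacity. The circular-shift codes of Tang et al.~\cite{TSLYL19} lose only one symbol at suitable prime block lengths. In both cases the sinks solve linear systems, and the linkages need not be unique. The zigzag-decodable codes of Sung and Gong~\cite{SG13} are decoded by back-substitution; they concern one layer of relays, each of which sees all the sources. Part $1)$ extends such decoding to every extra strongly reachable network, and part $3)$ shows that it needs more than the one symbol lost in~\cite{TSLYL19}.

Section 2 defines covers and relates stability to decoding. Section 3 constructs stable lifts. Sections 4 and 5 give obstructions for covers and for lifts. Section 6 derives the results for $k$-pair networks, and Section 7 describes what remains open.

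\section{Preliminaries}

We write $[u,v]$ for an arc and $\In(v)$ for the set of in-neighbors of $v$. A {\em merging} is a relay of in-degree at least $2$. A network has {\em one layer} if all in-neighbors of relays are sources. An arc is {\em essential} for a sink if every linkage to that sink uses it. In a minimal network each arc is essential for some sink, and each sink has in-degree $h$.

\subsection{Covers and Lifts}

\begin{defn}[Cover]
An {\em $n$-fold cover} of $\N$ is a network $\N'$ with the same sinks, together with a map $\varphi$ from its vertices to $V$, such that:
\begin{itemize}
\item $\varphi^{-1}(t)=\{t\}$ for each sink $t$, and sources are mapped to sources;
\item for each arc $[x,y]$ of $\N'$, either $\varphi(x)=\varphi(y)$ or $[\varphi(x),\varphi(y)]\in A$;
\item each $v\in V$ has at most $n$ {\em ports}, where a port of $v$ is a vertex of the {\em fiber} $\varphi^{-1}(v)$ with an arc leaving that fiber.
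\end{itemize}
The {\em loss} is the least $d\geq0$ such that at least $n-d$ sources lie over each source of $\N$.
\end{defn}

\begin{defn}[Lift]
An $n$-fold cover is a {\em lift} if each fiber has at most $n$ vertices and contains no arc, all vertices over sources are sources, and the arcs over $[u,v]$ form a matching whenever $v$ is a relay. The lift is {\em abelian} if the fibers of the non-sink vertices can be identified with subsets of one abelian group of order $n$ so that each of these matchings is a restriction of a translation.
\end{defn}

Note that a linkage in $\N'$ has one path from each source of $\N'$.

\begin{exam}\label{exam-3}
Take sources $s_1,s_2,s_3$, relays $a,b,c$, and
$$
\begin{array}{lll}
\In(a)=\{s_1,s_2\}, & \In(b)=\{s_2,s_3\}, & \In(c)=\{a,b\},\\
\In(t_1)=\{s_1,a,c\}, & \In(t_2)=\{s_3,b,c\}, & \In(t_3)=\{s_1,s_3,c\}.
\end{array}
$$
The linkages to $t_1$ and $t_2$ are unique and together use all arcs into relays, so this $3$-pair network is minimal. It is unstable, since the path from $s_2$ to $t_3$ can pass through $a$ or through $b$.
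\end{exam}

\begin{remark}\label{rem-arc}
Given a strongly reachable network, keep its sources and sinks and take its arcs as relays. Join each source to the arcs leaving it, each arc to the arcs leaving its head, and each arc entering a sink to that sink. The result is extra strongly reachable, and an $n$-fold cover of it sends at most $n$ symbols along each original arc. Conversely, after each relay of a network is split into two vertices joined by an arc, the arc-disjoint systems of paths correspond exactly to the linkages.
\end{remark}

\subsection{Peeling}\label{sec-peel}

For a non-sink vertex $v$, let $R(v)=\{v\}\cup\In(v)$. {\em Peeling} from a sink $t$ is the following process. First mark $\In(t)$. Then, as long as some relay $v$ has exactly one unmarked vertex in $R(v)$, mark that vertex. The next lemma is a form of the familiar link between unique matchings and triangular matrices; see~\cite{GHL01}.

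\begin{lem}\label{lem-peel}
Let $t$ be a sink whose in-degree equals the number of sources. Then $t$ has exactly one linkage if and only if peeling from $t$ marks every non-sink vertex.
\end{lem}

\begin{proof}
Form a square $0$-$1$ matrix with a row for each relay and a column for each non-sink vertex outside $\In(t)$. Put $1$ in position $(v,u)$ when $u\in R(v)$. A linkage gives a perfect matching of rows to columns: match a relay on the linkage to its predecessor, and any other relay to itself. Conversely, following a perfect matching backwards from $\In(t)$ gives disjoint paths that end in all the sources. By acyclicity, the remaining relays are matched to themselves. Hence linkages correspond to perfect matchings.

A perfect matching is unique exactly when it has no alternating cycle. This happens exactly when the matrix can be made triangular with that matching on the diagonal. Such an ordering of the rows is the same thing as a peeling that marks every column.
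\end{proof}

Suppose that each relay sends a function of its inputs that is bijective in each argument, such as a sum. Then any one symbol of $R(v)$ is determined by the others, and peeling is a decoding algorithm. It uses each relay's function once and needs no algebraic identity.

\section{Construction of Stable Lifts}

In this section $k\geq2$. We choose delays that single out one linkage to each sink, and then expand the network in time.

\subsection{Isolating Weights}

Random weights would single out the linkages, by the isolation lemma~\cite{MVV87}. A potential argument in the style of Rosenthal~\cite{Ros73} gives weights that do not grow with the network.

\begin{lem}\label{lem-weights}
Let $\N$ be a minimal $(h,k)$-network. There is a function $w:A\to\{0,1,\dots,k-2\}$, vanishing on all arcs that do not enter a merging, such that each sink has a unique linkage of minimum weight.
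\end{lem}

\begin{proof}
Let $A^*$ be the set of arcs entering mergings. Tracing a linkage backwards from its sink shows that it is determined by its arcs in $A^*$.

Choose a linkage $\mathbf P_j$ to each $t_j$. For $a\in A^*$, let $w(a)$ be $k-1$ minus the number of chosen linkages that use $a$, and put $w=0$ elsewhere. The arc $a$ is essential for some sink, and another arc with the same head is essential for some other sink. So $a$ is used at least once and at most $k-1$ times, and $0\leq w(a)\leq k-2$.

Now make the choice that maximizes $\sum_a w(a)^2$. Let $\mathbf Q\neq\mathbf P_j$ be a linkage to $t_j$, and let $q\geq1$ be the number of arcs of $A^*$ used by exactly one of $\mathbf Q$ and $\mathbf P_j$. Replacing $\mathbf P_j$ by $\mathbf Q$ changes the sum of squares by
$$
2\big(w(\mathbf P_j)-w(\mathbf Q)\big)+q.
$$
This cannot be positive, so $w(\mathbf Q)>w(\mathbf P_j)$.
\end{proof}

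We also need a bound of the kind first proved in~\cite{LSB06}.

\begin{lem}\label{lem-size}
A minimal $(h,k)$-network has at most $h^3\binom k2$ mergings.
\end{lem}

\begin{proof}
We use~\cite[Lemma 2.7]{Han09}. It states that for two source-sink pairs with minimum cuts $c_1,c_2$ in an acyclic digraph, maximum families of arc-disjoint paths can be chosen that merge at no more than $c_1c_2(c_1+c_2)/2$ arcs. Two paths merge at an arc if both use it and reach it by different arcs.

Split each non-sink vertex of $\N$ into an arc, and add two new vertices, each joined to all the sources. Applying the result with $c_1=c_2=h$ shows that, for $i\neq j$, at most $h^3$ mergings have one entering arc essential for $t_i$ and another essential for $t_j$. Every merging is of this kind for some $i\neq j$.
\end{proof}

\subsection{Threads}

Fix a minimal $\N$, weights $w$ from Lemma~\ref{lem-weights}, and the minimum linkages $\mathbf P_j=\{P_{1,j},\dots,P_{h,j}\}$. Let $m\geq1$. A {\em thread} of $t_j$ is a pair $(P_{i,j},\tau)$ with $\tau\in\{0,\dots,m-1\}$. Its {\em time} at a vertex $v$ of $P_{i,j}$ is $\tau$ plus the weight of the segment from $s_i$ to $v$.

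Consider lifts obtained as follows. Take a separate copy of the path of each thread, identify all copies of each sink, and identify the copies of a source that have equal times. Then identify some copies of relays, only ever identifying copies of the same relay with equal times, and merge parallel arcs. We call such a lift {\em threaded}. It has $m$ sources over each $s_i$.

\begin{lem}\label{lem-thread}
A threaded lift is stable if, for every $j$, each fiber contains at most $m$ vertices from which $t_j$ can be reached.
\end{lem}

\begin{proof}
The threads of $t_j$ form a linkage. Let $\mathbf Q$ be any linkage to $t_j$ in the lift. The weight of the projection of a path of $\mathbf Q$ is the time of its last non-sink vertex minus the time of its source. Since $\mathbf Q$ uses all $hm$ sources and all $hm$ in-neighbors of $t_j$, its total weight equals that of the threads, which is $m\,w(\mathbf P_j)$.

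Project $\mathbf Q$ to $\N$ and divide by $m$. This gives a flow of weight $w(\mathbf P_j)$ that sends one unit from each source to $t_j$. By hypothesis it sends at most one unit through each relay. By the integrality of network flows, it is a convex combination of linkages, so it is the flow of $\mathbf P_j$. Hence each path of $\mathbf Q$ projects to some $P_{i,j}$. In a lift, a path is determined by its first vertex and its projection. Therefore $\mathbf Q$ consists of the threads of $t_j$.
\end{proof}

The ordinary time expansion identifies all copies with equal times. It need not satisfy the hypothesis of the lemma, because the threads of different sinks occupy different time intervals at a relay. Near the ends of these intervals, a copy left free by one sink may give it a detour. We avoid this by not merging threads there.

\begin{thm}\label{thm-upper}
Let $\N$ be an extra strongly reachable $(h,k)$-network in which each directed path contains at most $\ell$ mergings, and let
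$$
d=(k-1)(k-2)\min\Big\{\ell,\ h^3\binom k2\Big\}.
$$
For every $n>d$, $\N$ has a stable $n$-fold lift with loss at most $d$. If $\N$ has one layer, then for every $n>k-2$ it has a stable abelian $n$-fold lift with loss at most $k-2$.
\end{thm}

\begin{proof}
A lift of a subnetwork with the same sources and sinks is a lift of $\N$, so we may assume that $\N$ is minimal. By Lemma~\ref{lem-size}, we may also assume that $\ell\leq h^3\binom k2$. Put $m=n-d$.

For a non-sink vertex $v$, let $\alpha(v)$ and $\beta(v)$ be the least and the greatest weight of a path from a source to $v$. Thus $0\leq\alpha(v)\leq\beta(v)\leq(k-2)\ell$. Call a pair $(v,\tau)$ {\em central} if
$$
\beta(v)\leq\tau\leq\alpha(v)+m-1.
$$
Every thread starts at a central pair. For an arc $a=[u,v]$ into a relay, we have $\beta(v)\geq\beta(u)+w(a)$ and $\alpha(v)\leq\alpha(u)+w(a)$. So if $(v,\tau)$ is central, then so is $(u,\tau-w(a))$. Hence the central pairs of a thread form an initial segment of it.

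Identify all copies of $v$ with time $\tau$ when $(v,\tau)$ is central. Identify two non-central copies of $v$ exactly when their threads have the same last central pair and follow the same path from it to $v$. Over an arc into a relay, each end of a resulting arc determines the other end. So the arcs over it form a matching.

Let $c$ be the number of central times at $v$. Then $0\leq m-c\leq\beta(v)-\alpha(v)$. If $\mathbf P_j$ passes through $v$, the times of its $m$ threads at $v$ include all $c$ central times. Hence the fiber of $v$ has at most
$$
c+k(m-c)\leq m+(k-1)(k-2)\ell=n
$$
vertices, and we have a threaded $n$-fold lift with loss $d$.

A non-central vertex has a single entering arc, and its out-neighbors are non-central vertices or sinks. If it can reach $t_j$, then tracing the path backwards shows that it lies on a thread of $t_j$. Now consider the vertices over $v$ that can reach $t_j$. If $\mathbf P_j$ passes through $v$, they all lie on the $m$ threads of $t_j$ through $v$. Otherwise they are all central, and there are at most $c\leq m$ of them. By Lemma~\ref{lem-thread} the lift is stable.

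If $\N$ has one layer, put $m=n-(k-2)$ and identify all copies with equal times. The times lie in $\{0,\dots,n-1\}$, so this is an abelian lift with group $\mathbb Z_n$. A copy of a relay can reach $t_j$ only by a single arc, and then it lies on a thread of $t_j$. Lemma~\ref{lem-thread} applies again.
\end{proof}

\begin{remark}
It follows that the stable case of the Langberg-M\'edard conjecture, taken over all numbers of pairs, already implies the general case. Apply Remark~\ref{rem-arc} and Theorem~\ref{thm-upper} to a strongly reachable $k$-pair network. Replace each sink of the lift by $m$ copies, pair the copies of $t_i$ with the sources over $s_i$, and split each relay into an arc. This gives a stable $km$-pair network. An undirected routing of rate $1$ in it projects to one of rate $m/n$ in the original network, and $m/n\to1$.
\end{remark}

\section{Obstructions for Covers}

Throughout this section, $\N'$ is a stable $n$-fold cover of $\N$. We delete the arcs into sinks that the linkages of $\N'$ do not use, so that Lemma~\ref{lem-peel} applies to $\N'$.

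\subsection{The Spaces $X_v$}

Give each source of $\N'$ its own variable over $\mathbb F_2$. Give each relay of $\N'$ the linear form that is the sum of the forms of its in-neighbors. For a non-sink vertex $v$ of $\N$, let $X_v$ be the span of the forms of its ports, so that $\dim X_v\leq n$. We write $X(C)=\sum_{v\in C}X_v$.

If $C$ meets every path from $S$ to $u$, then $X_u\subseteq X(C)$, because every path of $\N'$ from a source to a port of $u$ contains a port of a vertex of $C$. By peeling, $X(\In(t))$ is the space of all forms, for each sink $t$. Consequently the same holds for $X(C)$ whenever $C$ is a {\em cut}, that is, a set of non-sink vertices meeting every path from $S$ to some fixed sink.

The next lemma lets us ignore the circuits inside the fibers.

\begin{lem}\label{lem-local}
Let $t$ be a sink. For each non-sink vertex $v$ of $\N$, let $Y_v\subseteq X_v$ be a subspace, with $Y_v=X_v$ for $v\in\In(t)$. Write $Y(C)=\sum_{v\in C}Y_v$, and suppose that
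\begin{equation}\label{eq-closed}
X_u\cap Y(R(v))\subseteq Y_u\quad\text{for every relay $v$ and every $u\in R(v)$.}
\end{equation}
Then $Y_v=X_v$ for all $v$.
\end{lem}

\begin{proof}
The inclusion (\ref{eq-closed}) also holds when $v$ is a source, since then $R(v)=\{v\}$. Peel $\N'$ from $t$. We claim that each marked port of $u$ has its form in $Y_u$, and that each marked non-port over $v$ has its form in $Y(R(v))$. This is true at the start.

Suppose that $x$ is marked by means of a relay $z$ of $\N'$ lying over $v$. Each vertex of $R(z)$ is either a port of a vertex of $R(v)$ or a non-port over $v$. The forms on $R(z)$ sum to zero, so by induction the form of $x$ lies in $Y(R(v))$. If $x$ is a port of $u$, then (\ref{eq-closed}) puts its form in $Y_u$. This proves the claim. By Lemma~\ref{lem-peel}, all ports are eventually marked.
\end{proof}

\subsection{Covers without Loss}

\begin{thm}\label{thm-rigid}
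Let $\N$ be minimal and let $n\geq1$. Then $\N$ has a stable $n$-fold cover with loss $0$ if and only if $\N$ is stable.
\end{thm}

\begin{proof}
If $\N$ is stable, take $n$ copies of it that share only the sinks.

Conversely, let $\N'$ have loss $0$. The space of all forms has dimension at least $hn$. So for a cut $C$ of size $h$, the sum $X(C)$ is direct and each summand has dimension $n$.

Let $[u,v]$ be an arc, essential for a sink $t$. By Menger's theorem, a set $C$ of $h-1$ non-sink vertices meets every path from $S$ to $t$ that avoids $[u,v]$. In a linkage to $t$, the $h-1$ paths avoiding this arc account for all of $C$, so the path $P$ through the arc misses $C$. The set $C\cup\{u\}$ is a cut. Since each non-sink vertex is the tail of an arc, all the spaces $X_u$ have dimension $n$.

If $v$ is a relay, then $C\cup\{v\}$ is a cut as well. For $u'\in\In(v)\setminus\{u\}$, every path from $S$ to $u'$ meets $C$, since it can be continued to $v$ and then along $P$. So $X_{u'}\subseteq X(C)$. Thus both $X_u$ and $X_v$ meet $X(\In(v)\setminus\{u\})$ trivially. As this holds for every $u\in\In(v)$, we obtain:
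\begin{equation}\label{eq-direct}
\text{for every relay $v$ and every $b\in R(v)$, the sum $X(R(v)\setminus\{b\})$ is direct.}
\end{equation}

Now fix any sink $t$, and let $K$ be the set marked by peeling from $t$ in $\N$. Put $Y_v=X_v$ for $v\in K$ and $Y_v=0$ otherwise. If $v$ is a relay and $u\in R(v)\setminus K$, then $R(v)$ has a second unmarked vertex $b$, and (\ref{eq-direct}) gives $X_u\cap Y(R(v))=0$. So (\ref{eq-closed}) holds. Since no $X_v$ is zero, Lemma~\ref{lem-local} shows that $K$ contains every non-sink vertex. By Lemma~\ref{lem-peel}, $\N$ is stable.
\end{proof}

In particular, the network of Example~\ref{exam-3} has no stable cover with loss $0$.

\subsection{Unbounded Loss}

Three subspaces form a {\em sunflower} if their pairwise intersections are equal. The following is the argument of Erd\H os and Rado~\cite{ER60}, applied to subspaces.

\begin{lem}\label{lem-sun}
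A list of more than $2^{(d+1)(d+2)/2}$ subspaces of an $\mathbb F_2$-space, each of dimension at most $d$, contains a sunflower.
\end{lem}

\begin{proof}
Let $f(d)$ be the greatest length of such a list without a sunflower, so that $f(0)=2$. A maximal sublist with pairwise trivial intersections has at most two members. Each other member contains one of their nonzero vectors, of which there are at most $2(2^d-1)$. Passing to the quotient shows that at most $f(d-1)$ members contain a given nonzero vector. Hence
$$
f(d)\leq2+2(2^d-1)f(d-1)\leq2^{d+1}f(d-1),
$$
and the bound follows.
\end{proof}

\begin{thm}\label{thm-cover}
Let $d\geq0$ and $h=2^{(d+1)(d+2)/2}+1$. There is an extra strongly reachable network with one layer, $h$ sources and at most $h^{12}$ sinks, every stable $n$-fold cover of which has loss at least $\min\{n,d+1\}$.
\end{thm}

\begin{proof}
Take $2\binom h3+1$ relays, each having all the sources as in-neighbors. For $q\in\{1,3\}$ and each choice of $q$ relays and $h-q$ sources, add a sink with these in-neighbors. There are at most $h^{12}$ sinks, and each has a linkage.

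Suppose that a stable $n$-fold cover has loss less than $\min\{n,d+1\}$. Since $S$ is a cut, $X_s$ is the space of all forms in the variables over the source $s$. It is nonzero and has dimension at least $n-d$. For a relay $y$, the sink with in-neighbors $\{y\}\cup(S\setminus\{s\})$ shows that the projection $X_y\to X_s$ is onto. Its kernel $Z_{y,s}$ therefore has dimension at most $d$.

By Lemma~\ref{lem-sun}, each relay $y$ has three sources $a,b,c$ for which $Z_{y,a},Z_{y,b},Z_{y,c}$ form a sunflower. Some three relays have the same triple. Let $t$ be the sink whose in-neighbors are these relays and $S\setminus\{a,b,c\}$, and let $W=X(S\setminus\{a,b,c\})$. Put $Y_v=X_v$ for $v\in\In(t)$, and $Y_v=X_v\cap W$ otherwise. Then $Y_a=Y_b=Y_c=0$.

We verify (\ref{eq-closed}). For a relay $y\notin\In(t)$ it holds because $Y(R(y))=W$. For a relay $y\in\In(t)$, let $g\in X_a\cap(X_y+W)$, and choose $f\in X_y$ with $f-g\in W$. Then $f\in Z_{y,b}\cap Z_{y,c}\subseteq Z_{y,a}$, so $g=0$. The same applies to $b$ and $c$. Lemma~\ref{lem-local} now gives $X_a=0$, a contradiction.
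\end{proof}

\section{Obstructions for Lifts}

We build a network in which one sink forces a graph associated with the lift to have a small dense subgraph. The other sinks forbid cycles that such a subgraph must contain. In this section $r\geq4$ and $D>16r^2$ are integers, and
$$
\Delta=D-1,\qquad M=\big\lfloor(\Delta/16r^2)^r\big\rfloor.
$$

\subsection{Rainbow Cycles}

A closed walk $(x_0,\dots,x_{2r-1})$ in a vertex-colored graph is {\em rainbow} if its $2r$ colors are distinct. The following lemma is an instance of a method of Janzer~\cite{Jan23}; see also~\cite{KLLT24}. We include a proof.

\begin{lem}\label{lem-rainbow}
Let $H$ be a simple graph with at most $M$ vertices, maximum degree at most $\Delta$ and average degree at least $\Delta/2$. Color it so that vertices at distance $1$ or $2$ have different colors. Then $H$ has at least $\frac12(\Delta/2)^{2r}$ rainbow closed walks of length $2r$.
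\end{lem}

\begin{proof}
Let $B$ be the adjacency matrix, with eigenvalues $\lambda_i$ and orthonormal eigenvectors $\xi_i$. The number of closed walks of length $2r$ is $L=\tr B^{2r}\geq(\Delta/2)^{2r}$. Let $U_q$ count those in which $x_0$ and $x_q$ have the same color, so that $U_1=U_{2r-1}=0$. If $\Pi_u$ is the coordinate projection onto the vertices of color $u$, then
$$
U_q=\sum_u\tr(\Pi_uB^q\Pi_uB^{2r-q})=\sum_{i,j}c_{ij}\lambda_i^q\lambda_j^{2r-q},
\qquad c_{ij}=\sum_u(\xi_i^{\mathsf T}\Pi_u\xi_j)^2.
$$
For $2\leq q\leq2r-2$ and $\theta=(2r-2-q)/(2r-4)$, the weighted AM-GM inequality gives
$$
|\lambda_i|^q|\lambda_j|^{2r-q}\leq\theta\lambda_i^2\lambda_j^{2r-2}+(1-\theta)\lambda_i^{2r-2}\lambda_j^2.
$$
Since $c_{ij}=c_{ji}\geq0$, it follows that $U_q\leq U_2$. A walk counted by $U_2$ has $x_0=x_2$. Hence, by H\"older's inequality,
$$
U_2\leq\Delta\,\tr B^{2r-2}\leq\Delta M^{1/r}L^{1-1/r}\leq\Delta\cdot\frac{\Delta}{16r^2}\cdot\frac{4L}{\Delta^2}=\frac L{4r^2}.
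$$
There are fewer than $2r^2$ pairs of positions, so at most $L/2$ walks fail to be rainbow.
\end{proof}

\subsection{The Network $\N_{\mathcal C}$}

Let $E$ be the edge set of the complete graph $K_D$, and let $\mathcal C$ be a family of $2r$-cycles of $K_D$. The network $\N_{\mathcal C}$ has a source $s_u$ and a relay $z_u$ for each vertex $u$ of $K_D$. It also has a source $s_e$ and a relay $y_e$ for each $e\in E$. So there are $h=D+|E|\leq D^2$ sources and equally many relays. We set
$$
\In(z_u)=S,\qquad \In(y_e)=\{s_u,s_v,s_e\}\quad\text{for }e=uv.
$$
The sinks are specified by their sets of in-neighbors:
\begin{description}
\item[$(a)$] $\{y\}\cup(S\setminus\{s\})$, for each arc $[s,y]$ from a source to a relay;
\item[$(b)$] the set of all relays;
\item[$(c)$] $\{y_e:e\in\gamma\}\cup(S\setminus\{s_u:u\in\gamma\})$, for each $\gamma\in\mathcal C$.
\end{description}
Each sink has a linkage, and there are at most $D^3+|\mathcal C|$ sinks.

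Fix a stable $n$-fold lift of $\N_{\mathcal C}$ with loss $d$. Define a graph $G$ on the sources lying over the $s_u$, giving color $u$ to those over $s_u$. Whenever a copy of $y_{uv}$ has in-neighbors over both $s_u$ and $s_v$, join these two by an edge. The edges between any two colors form a matching. So $G$ has maximum degree at most $\Delta$, and its coloring is as in Lemma~\ref{lem-rainbow}.

The linkage to a sink of type $(a)$ uses at least $n-d$ arcs over $[s,y]$. Hence at most $d$ copies of $y$ lack an in-neighbor over $s$. It also follows that $G$ has at least $n-2d$ edges between any two colors.

\begin{lem}\label{lem-nocycle}
No $2r$-cycle of $G$ projects onto a member of $\mathcal C$.
\end{lem}

\begin{proof}
Suppose that such a cycle lies over $\gamma$, and consider the sink of $\gamma$. Each source on the cycle can reach that sink only through the two relays that define its edges on the cycle. So the linkage matches these $2r$ sources to these $2r$ relays. Matching them the other way round the cycle gives a second linkage.
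\end{proof}

\begin{lem}\label{lem-dense}
If $d\leq n/8$ and $d\leq M/(8D^3)$, then $G$ has a subgraph $H$ with at most $M$ vertices and average degree at least $\Delta/2$.
\end{lem}

\begin{proof}
The linkage to the sink of type $(b)$ matches each source $x$ of the lift to a relay $\mu(x)$. Draw an arrow from $x$ to $x'\neq x$ when $x\in\In(\mu(x'))$. A directed cycle of arrows would give a second linkage. So the sources can be ordered in such a way that every initial segment $K$ contains all in-neighbors of $\mu(K)$.

Fix $K$. Let $\kappa(s)$ count the copies of $s$ in $K$, and let $\rho(y)$ count the copies of $y$ in $\mu(K)$. Then
\begin{equation}\label{eq-count}
\sum_s\kappa(s)=\sum_y\rho(y),\qquad
\rho(y)\leq\kappa(s)+d\quad\text{for each arc $[s,y]$ into a relay.}
\end{equation}
An arc $[s_u,y_e]$ extends to a perfect matching of sources to relays in $\N_{\mathcal C}$: add $[s_e,z_u]$, the arcs $[s_f,y_f]$ with $f\neq e$, and the arcs $[s_v,z_v]$ with $v\neq u$. Summing the inequality in (\ref{eq-count}) over the added arcs, and using the equality, gives
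$$
\kappa(s_u)-\rho(y_e)\leq(h-1)d.
$$
Of the arcs over $[s_u,y_e]$, at most $\kappa(s_u)$ start in $K$, and at least $\rho(y_e)-d$ of those end in $\mu(K)$. So at most $hd$ start in $K$ and end outside $\mu(K)$. An edge of $G$ with exactly one end in $K$ is defined by a relay outside $\mu(K)$. Therefore there are at most $2hd|E|$ such edges.

Cut the ordered vertex set of $G$ into intervals of $M$ vertices, the last possibly shorter. This takes at most $Dn/M$ cuts, so at most $2hd|E|Dn/M\leq n|E|/4$ edges join different intervals. Since $G$ has at least $(n-2d)|E|\geq3n|E|/4$ edges, at least $n|E|/2$ lie within intervals. As $G$ has at most $Dn$ vertices, some interval induces a subgraph of average degree at least $|E|/D=\Delta/2$.
\end{proof}

For abelian lifts, the problem becomes one of labeling a graph so that cycles have nonzero sums. Labelings of this kind were studied for maximally recoverable codes in~\cite{GHKSWY17,KLR17}. Here a small random family of cycles will be enough.

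\begin{thm}\label{thm-lift}
Let $\delta(n)=\min\{n/(4r),\,M/(8D^3)\}$.
\begin{description}
\item[$1)$] If $\mathcal C$ consists of all $2r$-cycles of $K_D$, then for every $n$, each stable $n$-fold lift of $\N_{\mathcal C}$ has loss at least $\delta(n)$.
\item[$2)$] There is a family $\mathcal C$ of $O_r(D^{r+2}\log D)$ cycles such that for every $n$, each stable abelian $n$-fold lift of $\N_{\mathcal C}$ has loss at least $\delta(n)$.
\end{description}
\end{thm}

\begin{proof}
If $d<\delta(n)$, then Lemmas~\ref{lem-dense} and~\ref{lem-rainbow} give a rainbow $2r$-cycle in $G$. In Case $1)$ this contradicts Lemma~\ref{lem-nocycle}.

For Case $2)$, regard a cycle as a sequence of $2r$ distinct vertices of $K_D$. After orienting $E$, each cycle has a signed incidence vector in $\mathbb Z^E$, of length $\sqrt{2r}$. Given a homomorphism from $\mathbb Z^E$ to an abelian group, call the set of cycles mapped to zero its {\em zero set}.

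We first count the nonempty zero sets. Each consists of all cycles in the lattice it generates. That lattice is generated by at most $rD^2$ of its cycles. Indeed, a maximal linearly independent set of them has at most $|E|$ members and generates a lattice of covolume at most $(2r)^{|E|/2}$ in its span. Adding a cycle of the zero set outside the current lattice at least halves the covolume, which never falls below $1$. So $|E|(1+\frac12\log_2(2r))\leq rD^2$ cycles suffice. Hence, over all abelian groups, there are at most $D^{2r^2D^2}$ nonempty zero sets.

Put $p=1/(2\cdot16^rM)$, and choose $\lceil(2r^2D^2\ln D+1)/p\rceil$ cycles independently and uniformly at random. By the union bound, with positive probability they meet every zero set that contains at least a fraction $p$ of all cycles. Fix such a family $\mathcal C$. It has the stated size.

Suppose that a stable abelian $n$-fold lift of $\N_{\mathcal C}$ has loss $d<\delta(n)$. The edges of $G$ between two colors belong to a single translation, and these translations define a homomorphism on $\mathbb Z^E$. A rainbow closed walk in the graph $H$ of Lemma~\ref{lem-dense} projects to a cycle in its zero set. The walk is determined by its projection and its first vertex. By Lemma~\ref{lem-rainbow}, the zero set therefore has at least
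$$
\frac{(\Delta/2)^{2r}}{2M}\geq pD^{2r}
$$
members, and so it contains some $\gamma\in\mathcal C$. The full translations would give $n$ disjoint $2r$-cycles over $\gamma$. Over each edge of $\gamma$, the graph $G$ lacks at most $2d$ of their edges. Since $4rd<n$, one of these cycles lies in $G$, contrary to Lemma~\ref{lem-nocycle}.
\end{proof}

\section{Main Result}

We now collect the answer for $k$-pair networks.

\begin{thm}\label{thm-main}
Let $\N$ be an extra strongly reachable $k$-pair network with $k\geq2$.
\begin{description}
\item[$1)$] For every $n>k^7/2$, $\N$ has a stable $n$-fold lift with loss at most $k^7/2$. If $\N$ has one layer, then for every $n>k-2$ it has a stable abelian $n$-fold lift with loss at most $k-2$.
\item[$2)$] If $\N$ is minimal and unstable, then every stable cover of $\N$ has loss at least $1$.
\end{description}
Moreover, for every $\varepsilon>0$ there is $c>0$ with the following property. For all sufficiently large $k$, there are extra strongly reachable $k$-pair networks $\N_1,\N_2,\N_3$ with one layer such that, for every $n$:
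\begin{description}
\item[$3.1)$] each stable $n$-fold cover of $\N_1$ has loss at least $\min\{n,c\sqrt{\log k}\}$;
\item[$3.2)$] each stable $n$-fold lift of $\N_2$ has loss at least $\min\{cn,k^{1/2-\varepsilon}\}$;
\item[$3.3)$] each stable abelian $n$-fold lift of $\N_3$ has loss at least $\min\{cn,k^{1-\varepsilon}\}$.
\end{description}
\end{thm}

\begin{proof}
Parts $1)$ and $2)$ follow from Theorems~\ref{thm-upper} and~\ref{thm-rigid}.

For the rest, it suffices to find networks with at most $k$ sources and at most $k$ sinks. We can then duplicate sinks, and add sources joined directly to all sinks and to nothing else. Deleting the new fibers from a stable cover of the enlarged network leaves a stable cover of the original one, of the same kind and with no greater loss.

For $3.1)$, use Theorem~\ref{thm-cover} with the largest $d$ for which $h^{12}\leq k$. This $d$ is $\Omega(\sqrt{\log k})$.

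For $3.2)$ and $3.3)$, fix $r\geq4$ with $6/r<\varepsilon$, and take $c\leq1/(4r)$. Note that $M/(8D^3)=\Theta_r(D^{r-3})$ as $D\to\infty$. The network in Case $1)$ of Theorem~\ref{thm-lift} has at most $D^{2r}$ sinks. Taking $D=\lfloor k^{1/(2r)}\rfloor$ gives the exponent $(r-3)/(2r)>1/2-\varepsilon$. For large $D$, the network in Case $2)$ has at most $D^{r+3}$ sinks. Taking $D=\lfloor k^{1/(r+3)}\rfloor$ gives the exponent $(r-3)/(r+3)>1-\varepsilon$.
\end{proof}

\section{Conclusions and Future Work}

For a fixed minimal network, the best rate $(n-d)/n$ of a stable $n$-fold cover is $1$ if the network is stable and $1-\Theta(1/n)$ otherwise. For lifts of $k$-pair networks, the worst-case loss at large block lengths is $k^{\Theta(1)}$. We have determined the exponent only for abelian lifts of networks with one layer, where it is $1$. For general lifts it lies between $1/2$ and $7$, and between $1/2$ and $1$ with one layer. For arbitrary covers our lower bound is only $\Omega(\sqrt{\log k})$, and we do not know whether circuits inside the vertices can bring the loss below every power of $k$.

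\begin{thebibliography}{99}

\bibitem{CH20}
K.~Cai and G.~Han, ``The Langberg-M\'edard multiple unicast conjecture: Stable $3$-pair networks,'' arXiv:2001.02017, 2020.

\bibitem{CH22}
K.~Cai and G.~Han, ``The Langberg-M\'edard multiple unicast conjecture for $3$-pair networks,'' \emph{IEEE Trans. Inf. Theory}, vol. 68, pp. 3879--3895, 2022.

\bibitem{CHYZ26}
K.~Cai, G.~Han, M.~Yang and W.~Zang, ``Proof of the Langberg-M\'edard multiple unicast conjecture,'' arXiv:2610.33497, 2026.

\bibitem{ER60}
P.~Erd\H os and R.~Rado, ``Intersection theorems for systems of sets,'' \emph{J. London Math. Soc.}, vol. 35, pp. 85--90, 1960.

\bibitem{GHL01}
M.~C.~Golumbic, T.~Hirst and M.~Lewenstein, ``Uniquely restricted matchings,'' \emph{Algorithmica}, vol. 31, pp. 139--154, 2001.

\bibitem{GHKSWY17}
P.~Gopalan, G.~Hu, S.~Kopparty, S.~Saraf, C.~Wang and S.~Yekhanin, ``Maximally recoverable codes for grid-like topologies,'' in \emph{Proc. SODA}, 2017.

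\bibitem{Han09}
G.~Han, ``Menger's paths with minimum mergings,'' arXiv:0805.4059; also in \emph{Proc. ITW}, 2009.

\bibitem{JCE06}
S.~Jaggi, Y.~Cassuto and M.~Effros, ``Low complexity encoding for network codes,'' in \emph{Proc. ISIT}, 2006.

\bibitem{Jan23}
O.~Janzer, ``Rainbow Tur\'an number of even cycles, repeated patterns and blow-ups of cycles,'' \emph{Israel J. Math.}, vol. 253, 2023.

\bibitem{KLR17}
D.~Kane, S.~Lovett and S.~Rao, ``The independence number of the Birkhoff polytope graph, and applications to maximally recoverable codes,'' in \emph{Proc. FOCS}, 2017.

\bibitem{KLLT24}
J.~Kim, J.~Lee, H.~Liu and T.~Tran, ``Rainbow cycles in properly edge-colored graphs,'' \emph{Combinatorica}, vol. 44, 2024.

\bibitem{LM09}
M.~Langberg and M.~M\'edard, ``On the multiple unicast network coding conjecture,'' in \emph{Proc. 47th Annual Allerton}, 2009.

\bibitem{LSB06}
M.~Langberg, A.~Sprintson and J.~Bruck, ``The encoding complexity of network coding,'' \emph{IEEE Trans. Inf. Theory}, vol. 52, pp. 2386--2397, 2006.

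\bibitem{LLL26}
S.~Liu, Z.~Li and B.~Li, ``When multiple-unicast feasibility is equivalent to single-sink routability,'' arXiv:2610.33655, 2026.

\bibitem{MVV87}
K.~Mulmuley, U.~V.~Vazirani and V.~V.~Vazirani, ``Matching is as easy as matrix inversion,'' \emph{Combinatorica}, vol. 7, pp. 105--113, 1987.

\bibitem{Ros73}
R.~W.~Rosenthal, ``A class of games possessing pure-strategy Nash equilibria,'' \emph{Int. J. Game Theory}, vol. 2, pp. 65--67, 1973.

\bibitem{SG13}
C.~W.~Sung and X.~Gong, ``A ZigZag-decodable code with the MDS property for distributed storage systems,'' in \emph{Proc. ISIT}, 2013.

\bibitem{TSLYL19}
H.~Tang, Q.~T.~Sun, Z.~Li, X.~Yang and K.~Long, ``Circular-shift linear network coding,'' \emph{IEEE Trans. Inf. Theory}, vol. 65, 2019; arXiv:1707.02163.

\end{thebibliography}
\end{document}
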